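# Hölder Condition Numbers for All Isolated Eigenvalues of Rectangular Multiparameter Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sensitivity of every finite isolated eigenvalue of a linear or polynomial rectangular $m$-parameter eigenvalue problem to complex norm-wise perturbations. Vermeersch, De, and De Moor ["Rectangular Multispectral Perturbation Theory", 2026] found the condition number of a simple eigenvalue. For any multiplicity, we show that the largest displacement under perturbations of size $\epsilon\to0$ is asymptotic to $\kappa\epsilon^{1/\nu}$, and we give exact expressions for $\nu$ and $\kappa$. We bound $\nu$ sharply from both sides by the algebraic multiplicity $a$, the geometric multiplicity $g$, and an index that generalizes the size of the largest Jordan block. In particular, $\nu=1$ if and only if $a=\binom{g+m-1}{m}$. For $m\ge2$, the possible values of $\nu$ are exactly $1$ and the rational numbers $\ge2$. A linear problem with $\ell$ columns has $\nu\le\binom{\ell+m-1}{m}$. This bound is attained when $m\le2$ or $\ell\le3$, and it has the correct order in $\ell$ for every fixed $m$.

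## 1 Introduction

A condition number turns a backward error into an estimate of the forward error, provided that the eigenvalue moves in proportion to the perturbation. With several spectral parameters, this proportionality can fail in an unfamiliar way.

**Example 1.** The pencil
$$\mathcal A(\lambda)=\begin{bmatrix}\lambda_2&0&0\\ \lambda_1&\lambda_2&0\\ 0&\lambda_1&\lambda_2\\ 1&0&\lambda_1\end{bmatrix}$$
loses column rank only at the origin. Adding $\epsilon$ to its $(1,3)$ entry creates five eigenvalues $(-u^2,u^3)$, where $u^5=-\epsilon$, with eigenvectors $(u^2,u,1)^T$. The displacement is about $\epsilon^{2/5}$, and Example 2 shows that this is the worst case.

With one parameter, the worst-case exponent is always the reciprocal of an integer, so Jordan block sizes cannot explain this example. *Our aim is to find the exponent and the constant that govern the sensitivity of an arbitrary isolated eigenvalue, and to relate them to its multiplicity structure.*

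### 1.1 Isolated eigenvalues and their multiplicities

All norms are $2$-norms.

**Definition 1.** Let $k=\ell+m-1$, and let $\mathcal A(\lambda)=\sum_\omega\lambda^\omega A_\omega$ be a polynomial in $\lambda\in\mathbb C^m$ with $A_\omega\in\mathbb C^{k\times\ell}$. An *eigenvalue* of the *rectangular multiparameter eigenvalue problem (rMEP)* $\mathcal A(\lambda)z=0$ is a point $\lambda^\circ\in\mathbb C^m$ with $\operatorname{rank}\mathcal A(\lambda^\circ)<\ell$. It is *isolated* if some neighborhood contains no other eigenvalue.

We fix an isolated eigenvalue $\lambda^\circ$ and assume nothing about the rest of the spectrum. Let $\mathcal O$ be the ring of convergent power series in $\delta=\lambda-\lambda^\circ$, with maximal ideal $\mathfrak m$. The maximal minors of $\mathcal A$ (the secular polynomials) generate an ideal $\mathcal I\subset\mathcal O$.

**Definition 2.** The *algebraic multiplicity* of $\lambda^\circ$ is $a=\dim\mathcal O/\mathcal I$, and its *geometric multiplicity* is $g=\dim\ker\mathcal A(\lambda^\circ)$. The eigenvalue is *simple* if $a=1$. We write
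$$G=\binom{g+m-1}{m}.$$

The same definitions apply to holomorphic matrices of size $(n+m-1)\times n$.

As in [18], the admissible perturbations are the complex matrices with $\|\Delta A_\omega\|\le\epsilon\|E_\omega\|$, for given error matrices $E_\omega$. Put $\gamma(\lambda)=\sum_\omega|\lambda^\omega|\,\|E_\omega\|$. We assume throughout that $\gamma^\circ=\gamma(\lambda^\circ)>0$.

### 1.2 Condition numbers, Jordan chains, and Łojasiewicz exponents

For a simple eigenvalue $\lambda^\circ\ne0$ of a linear rMEP, Vermeersch, De, and De Moor [18, Theorem 3] obtained the relative condition number
$$\frac{\gamma^\circ\|B^{-1}\|}{\|\lambda^\circ\|},\qquad B=Y^H\begin{bmatrix}\partial_1\mathcal A(\lambda^\circ)z&\cdots&\partial_m\mathcal A(\lambda^\circ)z\end{bmatrix}. \tag{1}$$
Here $z$ is a unit eigenvector and $Y$ is an orthonormal basis of the left null space. Plestenjak and Vermeersch [12] proved that $B$ is also nonsingular at simple eigenvalues of polynomial problems. The condition numbers for coupled square problems in [4, 7] likewise concern simple eigenvalues.

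Multiple eigenvalues are understood in two boundary cases. For $m=1$, the theory of Lidskii [10], developed in [9, 11], gives the exponent and the constant in terms of Jordan chains. For $g=1$, the problem reduces to a holomorphic map $\mathbb C^m\to\mathbb C^m$ with an isolated zero, and $\nu$ is its Łojasiewicz exponent. Płoski [13] expressed that exponent through a characteristic polynomial and compared it with the multiplicity; see [15] for effective versions. Skoda's division theorem [17] relates it to ideal membership, and Andersson [1] proved a matrix version of the Briançon–Skoda theorem. For $g=1$, the formula for $\nu$ in Theorem 1 and the inequalities in Theorem 2 therefore reduce to classical facts, and we borrow Płoski's characteristic polynomial method.

For general real polynomial matrices, Đinh and Phạm [2] bounded the Łojasiewicz exponent of the smallest singular value. They allow non-isolated rank drops, but their bound is exponential in the matrix size. We know of no sharp result that covers $m\ge2$ and $g\ge2$.

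### 1.3 Outline and contributions

Section 2 attaches multiplication matrices and an index $s$ to the eigenvalue. Section 3 gives *exact expressions for the order $\nu$ and the condition number $\kappa$*. Section 4 proves *the sharp bounds*
$$\max\Big\{1+\frac{s-1}{m},\ \big\lceil(a/G)^{1/m}\big\rceil\Big\}\le\nu\le s\le a-G+1.$$
It also *extends (1) to every isolated eigenvalue with $\nu=1$* and *determines all possible orders*. Section 5 finds *the largest order of a linear problem of given size* when $m\le2$ or $\ell\le3$, and bounds it from both sides otherwise. Section 6 lists open questions. Appendix A contains the commutative algebra that we need.

## 2 Local structure of an isolated eigenvalue

We first remove the invertible part of the problem (Section 2.1). We then represent the perturbed eigenvalues by square matrices (Section 2.2).

### 2.1 Reduced problem

Let $Z\in\mathbb C^{\ell\times g}$ and $Y\in\mathbb C^{k\times(g+m-1)}$ be orthonormal bases of the right and left null spaces of $\mathcal A(\lambda^\circ)$. Complete them to unitary matrices and write
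$$[Y_\perp\ Y]^H\mathcal A(\lambda^\circ+\delta)[Z_\perp\ Z]=\begin{bmatrix}\mathcal A_{11}&\mathcal A_{12}\\ \mathcal A_{21}&\mathcal A_{22}\end{bmatrix}.$$
At $\delta=0$, the block $\mathcal A_{11}$ is invertible and the other blocks vanish.

**Definition 3.** The *reduced problem* is $\mathcal S(\delta)=\mathcal A_{22}-\mathcal A_{21}\mathcal A_{11}^{-1}\mathcal A_{12}$. It vanishes at $0$, and its linear part is
$$\mathcal B(\delta)=\sum_{i=1}^m\delta_i\,Y^H\partial_i\mathcal A(\lambda^\circ)Z.$$

**Lemma 1.**

(i) The maximal minors of $\mathcal S$ generate $\mathcal I$, so $\mathcal I\subseteq\mathfrak m^g$. Moreover,
$$\sigma_{\min}(\mathcal A(\lambda^\circ+\delta))=(1+O(\|\delta\|))\,\sigma_{\min}(\mathcal S(\delta)).$$

(ii) Every polynomial $(g+m-1)\times g$ matrix $\mathcal S$ with $\mathcal S(0)=0$ is the reduced problem of a linear pencil at the origin.

*Proof.* (i) Block elimination turns the block matrix into $\operatorname{diag}(\mathcal A_{11},\mathcal S)$, using holomorphic factors of the form $I+O(\|\delta\|)$. The singular values of $\mathcal A_{11}$ stay away from zero.

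(ii) For each multi-index with $1\le|\omega|\le\deg\mathcal S$, choose $i$ with $\omega_i>0$. Introduce an unknown vector $z_\omega$ and the equation $z_\omega-\delta_iz_{\omega-e_i}=0$, where $z_0=z$. In $\mathcal S(\delta)z$, replace $\delta^\omega z$ by $\delta_iz_{\omega-e_i}$. The resulting linear pencil equals $\operatorname{diag}(I,0)$ at the origin, and its Schur complement is $\mathcal S$. ∎

**Lemma 2.** Let $\mathcal T$ be an $(n+m-1)\times n$ matrix, holomorphic on an open set $U\subseteq\mathbb C^m$.

(i) At an eigenpair, the following are equivalent: the eigenvalue is simple; $g=1$ and the matrix $B$ in (1) is nonsingular; the square system $\mathcal T(\delta)z=0$ on $U\times\mathbb P^{n-1}$ has a nonsingular Jacobian.

(ii) For almost every constant matrix $F$, all eigenvalues of $\mathcal T+F$ in $U$ are simple.

*Proof.* (i) By Lemma 1, $\mathcal I=\mathfrak m$ exactly when $g=1$ and the Jacobian $B$ of the column $\mathcal S$ is nonsingular. A solution of the square system with nonsingular Jacobian is isolated, which forces $g=1$. When $g=1$, that Jacobian is block triangular with diagonal blocks $\mathcal A_{11}(0)$ and $B$.

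(ii) The equation $(\mathcal T(\delta)+F)z=0$ is a submersion in $F$. Its solutions $(\delta,[z],F)$ thus form a manifold of the same dimension as the space of matrices $F$. Apply Sard's theorem to the projection onto $F$, and use (i). ∎

### 2.2 Multiplication matrices and the index

The next definition uses forms of degree $m$ in the eigenvector. This choice is suggested by the compressed operator determinants of Alsubaie, as presented in [6].

**Definition 4.** The *local module* $\mathcal Q$ of the eigenvalue is the part of degree $m$ in $z$ of
$$\mathcal O[z_1,\dots,z_g]\big/\big(\text{entries of }\mathcal S(\delta)z\big).$$
The *index* $s$ is the least integer with $\mathfrak m^s\mathcal Q=0$.

Equivalently, $\mathcal Q=\operatorname{Sym}^m(\operatorname{coker}\mathcal S^T)\cong\operatorname{Sym}^m(\operatorname{coker}\mathcal A^T)$. For $m=1$, the local Smith form shows that $s$ is the length of the longest Jordan chain. At a simple eigenvalue, evaluation at the eigenpair identifies $\mathcal Q$ with $\mathbb C$.

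The following lemma is derived from standard results in Appendix A.

**Lemma 3.** Let $\mathcal T(\delta,w)$ be an $(n+m-1)\times n$ matrix, holomorphic near $(0,0)\in\mathbb C^m\times\mathbb C^p$. Suppose that $0$ is an isolated eigenvalue of $\mathcal T(\cdot,0)$ with algebraic multiplicity $a$. Then its local module has dimension $a$. For each sufficiently small ball $U$ about $0$, there is a neighborhood $W$ of $w=0$ on which the following hold.

(i) The matrix $\mathcal T(\cdot,w)$ has $a$ eigenvalues in $U$, counted with algebraic multiplicity.

(ii) Let $\mathcal Q_w$ be the direct sum of their local modules. There are $a$ fixed polynomials in $(\delta,z)$ whose classes form a basis of every $\mathcal Q_w$. A form of degree $m$ in $z$ with coefficients holomorphic on $U\times W$ has coordinates in this basis that are holomorphic in $w$.

We fix such a ball $U$ for the family $\mathcal S(\delta)+F$, with no nonzero eigenvalue of $\mathcal S$ in $\overline U$. Let $\delta^{(1)},\dots,\delta^{(a)}$ be the eigenvalues of $\mathcal S+F$ in $U$. For $h\in\mathbb C^m$, let $M_h(F)$ be the $a\times a$ matrix of multiplication by $h^T\delta$ on $\mathcal Q_F$. It is linear in $h$ and holomorphic in $F$. Its characteristic polynomial is
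$$\chi(\zeta;h,F)=\prod_{j=1}^a\big(\zeta-h^T\delta^{(j)}\big)=\zeta^a+\sum_{n=1}^a\sum_{q\ge1}c_{nq}(h,F)\,\zeta^{a-n}, \tag{2}$$
where $c_{nq}$ is a polynomial, homogeneous of degree $n$ in $h$ and degree $q$ in $F$.

## 3 Hölder condition number

We treat the worst perturbation in Section 3.1 and a fixed perturbation direction in Section 3.2.

### 3.1 Order and condition number

**Definition 5.** Let $R(\epsilon)$ be the largest value of $\|\lambda-\lambda^\circ\|$ over all eigenvalues $\lambda\in\lambda^\circ+\overline U$ of all admissibly perturbed problems. If
$$\kappa=\lim_{\epsilon\to0}\frac{R(\epsilon)}{\epsilon^{1/\nu}}$$
is finite and positive, then $\nu$ is the *order* and $\kappa$ is the *absolute Hölder condition number* of $\lambda^\circ$.

For $\lambda^\circ\neq0$, dividing by $\|\lambda^\circ\|$ gives the relative version.

**Theorem 1.** Let $\lambda^\circ$ be an isolated eigenvalue of an rMEP, with $\gamma^\circ>0$. Its order exists and equals
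$$\nu=\max\{n/q:\ c_{nq}\not\equiv0\}\ge1. \tag{3}$$
With $\chi^\circ(\zeta;h,F)=\zeta^a+\sum_{n=\nu q}c_{nq}(h,F)\zeta^{a-n}$, its condition number is
$$\kappa=(\gamma^\circ)^{1/\nu}\max\big\{|\zeta|:\ \chi^\circ(\zeta;h,F)=0,\ \|h\|\le1,\ \|F\|\le1\big\}. \tag{4}$$
Furthermore,
$$\liminf_{\delta\to0}\frac{\sigma_{\min}(\mathcal S(\delta))}{\|\delta\|^\nu}=\frac{\gamma^\circ}{\kappa^\nu}. \tag{5}$$

*Proof.* At a fixed $\lambda$, the admissible values of $\sum_\omega\lambda^\omega\Delta A_\omega$ fill the ball of radius $\epsilon\gamma(\lambda)$. Hence $\lambda$ is a perturbed eigenvalue exactly when $\sigma_{\min}(\mathcal A(\lambda))\le\epsilon\gamma(\lambda)$, as in [18]. Define
$$r(t)=\max\{\|\delta\|:\ \delta\in\overline U,\ \sigma_{\min}(\mathcal S(\delta))\le t\}.$$
Both $R$ and $r$ tend to zero, because the eigenvalue is isolated. By Lemma 1, for each $\eta\in(0,1)$ and all small $\epsilon$,
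$$r((1-\eta)\gamma^\circ\epsilon)\le R(\epsilon)\le r((1+\eta)\gamma^\circ\epsilon). \tag{6}$$

The inequality $\sigma_{\min}(\mathcal S(\delta))\le t$ says that $\delta$ is an eigenvalue of $\mathcal S+tF$ for some $\|F\|\le1$. For small $t$, it follows that
$$r(t)=\max\{|\zeta|:\ \chi(\zeta;h,tF)=0,\ \|h\|\le1,\ \|F\|\le1\}. \tag{7}$$
Since $\mathcal S(\delta)=O(\|\delta\|)$, we have $r(t)\ge ct$ for some $c>0$. Thus some $c_{nq}$ is nonzero, and we may define $\nu$ as the maximum in (3). As $t\to0$,
$$t^{-a/\nu}\chi(t^{1/\nu}\xi;h,tF)=\xi^a+\sum_{n,q}t^{q-n/\nu}c_{nq}(h,F)\xi^{a-n}\longrightarrow\chi^\circ(\xi;h,F). \tag{8}$$
The coefficients converge uniformly for bounded $h$ and $F$. The polynomials are monic, so their roots converge uniformly too. Therefore $r(t)/t^{1/\nu}$ tends to the maximum $\varrho$ in (4), which is positive because $\chi^\circ\not\equiv\zeta^a$. Now (6) gives (4), and $r(t)\ge ct$ gives $\nu\ge1$.

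Finally, the inequality $\|\delta\|\le r(\sigma_{\min}(\mathcal S(\delta)))$ shows that the lower limit in (5) is at least $\varrho^{-\nu}$. The maximizers in the definition of $r(t)$ show that it is at most $\varrho^{-\nu}$. ∎

**Remark 1.** Finitely many linear algebra operations determine $\nu$ and $\chi^\circ$. Only terms with $q\le a$ matter, because $\nu\ge1$. In the module of the family $\mathcal S+F$, multiplication by $\mathfrak m^s$ produces multiples of the entries of $F$. Modulo terms of degree greater than $a$ in $F$, all terms of degree at least $s(a+1)$ in $\delta$ therefore vanish. The required Taylor coefficients of $M_h(F)$ follow by elimination in a finite Macaulay matrix.

**Example 2.** In Example 1, we have $g=2$ and
$$\mathcal S=\begin{bmatrix}0&-\lambda_1\lambda_2\\ \lambda_2&-\lambda_1^2\\ \lambda_1&\lambda_2\end{bmatrix}.$$
The maximal minors are $\lambda_1\lambda_2^2$, $\lambda_1^2\lambda_2$, and $\lambda_2^2+\lambda_1^3$, so $a=6$. The norm of the vector of minors is $\sigma_{\min}\sigma_{\max}$.

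Along a sequence with $\sigma_{\min}=O(\|\lambda\|^{5/2})$, the last minor forces $|\lambda_2|\sim|\lambda_1|^{3/2}$ and $\sigma_{\max}\sim|\lambda_1|$. The second minor then gives $\sigma_{\min}\ge(1-o(1))\|\lambda\|^{5/2}$, with asymptotic equality on the curve $\lambda_2^2+\lambda_1^3=0$. By (5), $\nu=5/2$ and $\kappa=(\gamma^\circ)^{2/5}$.

### 3.2 Splitting in a given direction

**Proposition 1.** In the setting of Theorem 1, fix $h\in\mathbb C^m$ and a matrix polynomial $\Delta\mathcal A$. Let $F=Y^H\Delta\mathcal A(\lambda^\circ)Z$, and let $\xi_1,\dots,\xi_a$ be the roots of $\chi^\circ(\cdot;h,F)$. The eigenvalues of $\mathcal A+\epsilon\Delta\mathcal A$ near $\lambda^\circ$ can be numbered so that, as $\epsilon\downarrow0$,
$$h^T(\lambda^{(j)}-\lambda^\circ)=\xi_j\epsilon^{1/\nu}+o(\epsilon^{1/\nu}),\qquad j=1,\dots,a.$$

*Proof.* The perturbed Schur complement is $\mathcal S+\epsilon(F+H(\delta,\epsilon))$, where $H$ is holomorphic and $H(0,0)=0$. Replace $H$ by $\theta H$, with $0\le\theta\le1$. Each eigenvalue $\delta\in\overline U$ of this matrix is an eigenvalue of $\mathcal S+\epsilon F'$ for a constant matrix $F'=F+o(1)$. By (8), $\epsilon^{-1/\nu}h^T\delta$ approaches the set $\{\xi_j\}$, uniformly in $\theta$.

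By Lemma 3(i), the eigenvalues, counted with multiplicity, are continuous in $\theta$. The number near each root is thus the same for $\theta=1$ as for $\theta=0$, where (8) gives the count. ∎

Since $\chi^\circ\not\equiv\zeta^a$, almost every $F$ moves some eigenvalue by an amount of exact order $\epsilon^{1/\nu}$.

## 4 Two-sided bounds on the order

We bound $\nu$ by $a$, $g$, and $s$ (Section 4.1), characterize the case $\nu=1$ (Section 4.2), and show that the bounds are attained (Section 4.3).

### 4.1 Index and multiplicities

The lower bound in terms of $s$ rests on a matrix form of the classical Bezoutian interpolation formula. For $\mathcal T$ holomorphic on a ball, put
$$\mathcal T_i(\delta,\delta')=\int_0^1\partial_i\mathcal T(\delta'+\theta(\delta-\delta'))\,d\theta.$$

**Lemma 4.** Let $(\delta^{(j)},z^{(j)})$ be eigenpairs of $\mathcal T+F$ with distinct simple eigenvalues in the ball. Let $Y_j$ be orthonormal bases of the left null spaces, and define
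$$\varphi_j(\delta,z)=\det\Big(Y_j^H\big[\mathcal T_1(\delta,\delta^{(j)})z\ \cdots\ \mathcal T_m(\delta,\delta^{(j)})z\big]\Big).$$
Then $\varphi_j(\delta^{(i)},z^{(i)})=0$ for $i\ne j$. Also $\varphi_j(\delta^{(j)},z^{(j)})=\det B_j\ne0$, where $B_j$ is the matrix in (1) formed with $Y_j$ and $z^{(j)}$.

*Proof.* At the $i$th eigenpair, the matrix inside the determinant maps $\delta^{(i)}-\delta^{(j)}$ to
$$Y_j^H\big[(\mathcal T(\delta^{(i)})+F)-(\mathcal T(\delta^{(j)})+F)\big]z^{(i)}=0.$$
The second claim follows from Lemma 2(i). ∎

Let $\dot M_h(F)$ be the linear term of $M_h(F)$ in $F$, and let $\rho$ denote the spectral radius.

**Theorem 2.** Every isolated eigenvalue of an rMEP with $\gamma^\circ>0$ satisfies
$$\max\Big\{1+\frac{s-1}{m},\ \big\lceil(a/G)^{1/m}\big\rceil\Big\}\le\nu\le s\le a-G+1. \tag{9}$$
Moreover,
$$\lim_{\epsilon\to0}\frac{R(\epsilon)^s}{\epsilon}=\gamma^\circ\max_{\|h\|,\|F\|\le1}\rho\big(M_h(0)^{s-1}\dot M_h(F)\big). \tag{10}$$
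Thus $\nu=s$ exactly when the right-hand side of (10) is positive, and it then equals $\kappa^s$.

*Proof.* We prove the four inequalities in turn.

(i) *The bound $s\le a-G+1$.* Since $\mathcal S(0)=0$, the quotient $\mathcal Q/\mathfrak m\mathcal Q$ is the space of forms of degree $m$ in $g$ variables. Its dimension is $G$. By Nakayama's lemma, the chain $\mathfrak m\mathcal Q\supset\dots\supset\mathfrak m^s\mathcal Q=0$ decreases strictly. Hence $a=\dim\mathcal Q\ge G+s-1$.

(ii) *The bound $\nu\le s$.* Put $M=M_h(0)$, so that $M^s=0$. Uniformly for $|\xi|=1$ and $\|h\|,\|F\|\le1$,
$$\begin{aligned}t^{-a/s}\chi(t^{1/s}\xi;h,tF)&=\xi^a\det\Big(I-\sum_{j=0}^{s-1}\frac{M^j\,(t\dot M_h(F)+O(t^2))}{(t^{1/s}\xi)^{j+1}}\Big)\\&\longrightarrow\xi^a\det\big(I-\xi^{-s}M^{s-1}\dot M_h(F)\big).\end{aligned}$$
The left-hand sides are monic polynomials of degree $a$, so their coefficients and roots converge uniformly. With (6) and (7), this proves (10), and hence $\nu\le s$.

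(iii) *The bound $s-1\le m(\nu-1)$.* The idea is to split the eigenvalue into simple ones whose determinants $\det B_j$ are not too small, and then to interpolate. Below, $C$ denotes constants independent of the small number $t>0$.

Write $F=[f\ F']$, where $f$ is the first column. By Lemma 2(ii) and Fubini's theorem, we can fix $F'$ with $\|F'\|\le t$ such that, for almost every $f$, all eigenvalues of $\mathcal S+F$ in $U$ are simple. Scale each eigenvector with nonzero first entry so that $z^{(j)}_1=1$. Let $\sum'$ denote the sum over these eigenpairs.

With $z=(1,z')^T$, these eigenpairs are the solutions of $\Phi(\delta,z')=f$, where
$$\Phi(\delta,z')=-\mathcal S(\delta)z-F'z',\qquad \Phi:U\times\mathbb C^{g-1}\to\mathbb C^{g+m-1}.$$
Let $K(\delta)$ consist of the last $g-1$ columns of $\mathcal S(\delta)+F$. It does not depend on $f$, and
$$D\Phi=-[\partial_1\mathcal S\,z\ \cdots\ \partial_m\mathcal S\,z\ \ K].$$
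At a simple eigenpair with $z_1=1$, the columns of $K$ are a basis of the orthogonal complement of the range of $Y_j$. Hence
$$|\det D\Phi|^2=|\det B_j|^2\det(K^HK),$$
where the last factor is $1$ if $g=1$. The real Jacobian of $\Phi$ is $|\det D\Phi|^2$. The area formula therefore gives
$$\int_{\|f\|\le t}{\sum_j}'|\det B_j|^{-2}\,df\le\int_U\int_{\{z':\,\|\Phi(\delta,z')\|\le t\}}\det(K^HK)\,dz'\,d\delta.$$

For fixed $\delta$, the map $z'\mapsto\Phi(\delta,z')$ is affine with linear part $-K$. The inner integral is zero if $K$ is rank deficient. Otherwise, it is the volume of the intersection of a ball of radius $t$ with an affine subspace of complex dimension $g-1$. In both cases it is at most $Ct^{2g-2}$. It also vanishes unless $\|\delta\|\le r(2t)$, because $\|F\|\le2t$.

The double integral is thus at most $Cr(2t)^{2m}t^{2g-2}$. The ball $\|f\|\le t$ has volume proportional to $t^{2(g+m-1)}$. Consequently, there is an $F$ with $\|F\|\le2t$ for which all eigenvalues in $U$ are simple and
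$$|\det B_j|^{-1}\le C\,r(2t)^m\,t^{-m}\qquad\text{whenever }z_1^{(j)}=1. \tag{11}$$

For this $F$, evaluation at the eigenpairs identifies $\mathcal Q_F$ with $\mathbb C^a$. By Lemma 4, every multi-index $\alpha$ satisfies
$$\delta^\alpha z_1^m={\sum_j}'\frac{(\delta^{(j)})^\alpha}{\det B_j}\,\varphi_j\qquad\text{in }\mathcal Q_F. \tag{12}$$

The coordinates of $\varphi_j$ in $\mathcal Q_F$ are bounded independently of $t$. Indeed, by the Cauchy–Binet formula, $\varphi_j$ is a combination of the $m\times m$ minors of $[\mathcal S_1(\delta,\delta')z\ \cdots\ \mathcal S_m(\delta,\delta')z]$ at $\delta'=\delta^{(j)}$, with coefficients of modulus at most one. Lemma 3(ii), with $w=(F,\delta')$, shows that the coordinates of these minors are holomorphic near $w=0$.

By (11) and (12), the coordinates of $\delta^\alpha z_1^m$ in $\mathcal Q_F$ are
$$O\big(r(2t)^{|\alpha|+m}t^{-m}\big)=O\big(t^{(|\alpha|+m)/\nu-m}\big).$$
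If $|\alpha|>m(\nu-1)$, they tend to zero with $t$. They are continuous in $F$, so $\delta^\alpha z_1^m=0$ in $\mathcal Q$.

A unitary change of the basis $Z$ replaces $z_1$ by any linear form of unit norm. The $m$th powers of linear forms span all forms of degree $m$. Hence $\delta^\alpha\mathcal Q=0$ whenever $|\alpha|>m(\nu-1)$, which means that $s-1\le m(\nu-1)$.

(iv) *The bound $a\le\lfloor\nu\rfloor^mG$.* We adapt the truncation argument known for maps. Let $\widehat{\mathcal S}$ be the Taylor polynomial of $\mathcal S$ of degree $d=\lfloor\nu\rfloor$. By (5), $\|\widehat{\mathcal S}-\mathcal S\|=o(\sigma_{\min}(\mathcal S))$. The matrices $\mathcal S+\theta(\widehat{\mathcal S}-\mathcal S)$, $0\le\theta\le1$, therefore have no nonzero eigenvalue in a fixed ball. By Lemma 3(i), their multiplicity at $0$ is constant in $\theta$ and equals $a$.

By Lemmas 2 and 3, almost every problem of degree $d$ near $\widehat{\mathcal S}$ has at least $a$ distinct eigenvalues. A generic $(g+m-1)\times g$ problem of degree $d$ has $d^mG$ eigenvalues [6, Theorem 3]. Thus $a\le d^mG$. ∎

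For $m=1$, the bounds give the classical identity $\nu=s$. For $m\ge2$, the index determines the order up to a factor of at most $m$.

**Example 3.** In Example 2, the relations are $\lambda_1\lambda_2z_2=0$, $\lambda_2z_1=\lambda_1^2z_2$, and $\lambda_1z_1=-\lambda_2z_2$. They show that $\mathfrak m^3\mathcal Q=0$ and that
$$z_1^2,\quad z_1z_2,\quad z_2^2,\quad \lambda_1z_2^2,\quad \lambda_2z_2^2,\quad \lambda_1^2z_2^2$$
span $\mathcal Q$. Since $a=6$, they form a basis, so $s=3$. The chain (9) reads $2\le5/2\le3\le4$.

### 4.2 Eigenvalues of order one

**Corollary 1.** Let $\beta=\min_{\|\delta\|=1}\sigma_{\min}(\mathcal B(\delta))$. In the setting of Theorem 2,
$$\nu=1\iff\nu<2\iff\beta>0\iff s=1\iff a=\binom{g+m-1}{m}.$$
When these conditions hold, $\kappa=\gamma^\circ/\beta$.

*Proof.* We have $\mathcal S(\delta)=\mathcal B(\delta)+O(\|\delta\|^2)$. If $\beta>0$, then (5) gives $\nu=1$ and $\kappa=\gamma^\circ/\beta$. If $\beta=0$, then $\sigma_{\min}(\mathcal S(\delta))=O(\|\delta\|^2)$ along a line, so $\nu\ge2$. By (9), $\nu=1$ is equivalent to $s=1$. This in turn means $\mathcal Q=\mathcal Q/\mathfrak m\mathcal Q$, that is, $a=G$. ∎

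At a simple eigenvalue, $\mathcal B(\delta)=B\delta$ and $\beta=1/\|B^{-1}\|$, so we recover (1). For $m=1$, the criterion is the familiar condition $a=g$.

### 4.3 Sharpness and possible orders

**Theorem 3.** Let $m,g,n\ge1$ be integers.

(i) There is a linear rMEP with an isolated eigenvalue of geometric multiplicity $g$ for which $\nu=n$, $s=m(n-1)+1$, and $a=n^mG$. Both lower bounds in (9) are then equalities.

(ii) There is another such eigenvalue with $\nu=s=a-G+1=n$.

(iii) For each $m\ge2$, the orders of isolated eigenvalues of linear rMEPs of arbitrary size form the set $\{1\}\cup(\mathbb Q\cap[2,\infty))$.

*Proof.* By Lemma 1(ii), it suffices to construct polynomial reduced problems. In (i) and (ii), let $\delta(x)$ and $z(x)$ be the polynomials of degree less than $m$ and $g$ with coefficient vectors $\delta$ and $z$.

(i) Let $\mathcal C(\delta)z$ be the coefficient vector of $\delta(x)z(x)$. The matrix $\mathcal C(\delta)$ has full column rank for $\delta\ne0$. By Corollary 1, its local module is $(\mathcal O/\mathfrak m)^G$. The matrix $\mathcal C(\delta_1^n,\dots,\delta_m^n)$ has order $n$ by homogeneity. Its local module is $(\mathcal O/(\delta_1^n,\dots,\delta_m^n))^G$, which gives $a$ and $s$.

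(ii) By (i), we may assume $n\ge2$. Consider the bilinear forms $L_i(\delta,z)=\delta(i)z(i)$ for $i=1,\dots,g+m-2$. Their common zeros in $\mathbb P^{m-1}\times\mathbb P^{g-1}$ correspond to the partitions of these nodes into $m-1$ roots of $\delta(x)$ and $g-1$ roots of $z(x)$. Each zero is transversal, by the nonsingularity of Vandermonde matrices.

Choose one zero $(\delta^*,z^*)$ and a bilinear form $L$ that vanishes there but at no other zero. This is possible because the tensors $\delta\otimes z$ of distinct zeros are not proportional. Choose linear forms with $\phi(\delta^*)=\psi(z^*)=1$, and define
$$\mathcal S_w(\delta)z=\big(L_1,\dots,L_{g+m-2},\ L+(\phi(\delta)^n-w\phi(\delta))\psi(z)\big)^T.$$
For small $w$, an eigenvalue $\delta\ne0$ in a small fixed ball must have the form $t\delta^*$ with $t^{n-1}=w$. In particular, $0$ is an isolated eigenvalue of $\mathcal S_0$.

For small $w\ne0$, these $n-1$ eigenvalues are simple, by transversality and Lemma 2(i). The origin has $\beta>0$, and hence multiplicity $G$. Lemma 3 gives $a=G+n-1$ for $\mathcal S_0$. Since $\|\mathcal S_0(t\delta^*)z^*\|=|t|^n$, we have $\nu\ge n$, and (9) gives the equalities.

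(iii) Theorem 1 and Corollary 1 exclude all other values, and (i) provides the integers. It remains to realize $d+p/q$ with integers $d\ge2$ and $0<p<q$. We write $\asymp$ for equality up to factors bounded above and below near $\delta=0$.

First let $m=2$ and $\delta=(x,y)$. Let $\mathcal S(\delta)z$, with $z\in\mathbb C^q$, have the entries
$$xz_j+yz_{j+1}\quad(1\le j<q),\qquad yz_1+x^2z_q,\qquad x^dz_{q-p}.$$
The first $q-1$ rows have $q-1$ singular values $\asymp\|\delta\|$. Their kernel is spanned by the vector with entries $(-y)^{q-j}x^{j-1}$; let $\hat z$ be its normalization.

Write a unit vector as $z=c\hat z+z_\perp$, with $z_\perp$ orthogonal to $\hat z$. Then $\|\delta\|\|z_\perp\|\le C\|\mathcal Sz\|$. Because $\|\mathcal S\|=O(\|\delta\|)$, both $|c|\|\mathcal S\hat z\|$ and $\|z_\perp\|\|\mathcal S\hat z\|$ are $O(\|\mathcal Sz\|)$. Hence
$$\sigma_{\min}(\mathcal S)\asymp\|\mathcal S\hat z\|\asymp\|\delta\|^{1-q}\big(|x^{q+1}-(-y)^q|+|x|^{d+q-p-1}|y|^p\big).$$
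Where $\frac12|x|^{q+1}\le|y|^q\le2|x|^{q+1}$, the second term contributes $\asymp\|\delta\|^{d+p/q}$. Elsewhere, the first contributes at least a constant times $\|\delta\|^2$. The first term vanishes on the curve $x^{q+1}=(-y)^q$. By (5), the order is $d+p/q$.

For $m>2$, append the blocks $\delta_3I_q,\dots,\delta_mI_q$ as rows. The resulting matrix $\widetilde{\mathcal S}$ satisfies
$$\sigma_{\min}(\widetilde{\mathcal S})^2=\sigma_{\min}(\mathcal S)^2+\sum_{i\ge3}|\delta_i|^2,$$
so it has the same exponent. We remove its surplus rows by a generic reduction in the sense of Rees [14].

The closure of the graph of the rational map $(\delta,[z])\mapsto[\widetilde{\mathcal S}(\delta)z]$ is irreducible of dimension $m+q-1$. Its part over $\delta=0$ is a projective set of dimension at most $m+q-2$. The projectivized kernel of a generic matrix $P$ with $m+q-1$ rows misses the image of this part. By compactness, $\|P\widetilde{\mathcal S}(\delta)z\|\asymp\|\widetilde{\mathcal S}(\delta)z\|$, uniformly in $z$. Thus $P\widetilde{\mathcal S}$ is a reduced problem of the required order. ∎

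## 5 The worst case for a given size

Let $\nu_{\max}(m,\ell)$ be the largest order of an isolated eigenvalue of a linear rMEP with $m$ parameters and $\ell$ columns. A generic problem of this size has $\binom km$ eigenvalues [16]. For $\ell=1$, we have $\nu_{\max}=1=\binom km$.

**Theorem 4.** Let $\ell\ge2$, $k=\ell+m-1$, and $\tau=\min\{m,\ell-1\}$. Then
$$\lfloor k/\tau\rfloor^\tau\le\nu_{\max}(m,\ell)\le\binom km\le(\mathrm ek/\tau)^\tau.$$
If $m\le2$ or $\ell\le3$, then $\nu_{\max}(m,\ell)=\binom km$.

*Proof.* We prove the upper bound, describe two operations on examples, and then construct the basic examples.

(i) *Upper bound.* By Lemmas 2 and 3, some $\mathcal A+F$ has $a$ distinct simple eigenvalues. For a linear pencil, the forms $\varphi_j$ of Lemma 4 do not depend on $\delta$. They are $a$ linearly independent forms of degree $m$ in $\ell$ variables. Hence $\nu\le a\le\binom km=\binom k\tau\le(\mathrm ek/\tau)^\tau$.

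(ii) *Two operations.* Call a square system $P(x,w)=0$, with $x\in\mathbb C^m$ and $w\in\mathbb C^n$, a *chain of type $(m,n)$ and length $\mu$* if:

- it is affine in $x$ and in $w$ separately, and
- its local algebra at the origin is isomorphic to $\mathbb C[t]/(t^\mu)$, with $\mu\ge2$.

A chain has the form $P=\mathcal A(x)(1,w)^T$ for a linear pencil with $\ell=n+1$. The origin is an isolated solution, so $g=1$. Eliminating $w$ identifies the local algebra with $\mathcal O/\mathcal I$, so $0$ is an isolated eigenvalue with $a=\mu$. The images of the $x_i$ in $\mathbb C[t]/(t^\mu)$ lift to a curve with $x(0)=0$, $x'(0)\ne0$, and $\mathcal S(x(t))=O(t^\mu)$. Hence $\nu\ge\mu$, and (9) gives $\nu=\mu$.

Exchanging $x$ and $w$ turns a chain of type $(m,n)$ into one of type $(n,m)$ and the same length.

Two chains $P$ and $P'$ in separate variables can also be joined. The Jacobian of a chain has corank one. After reordering, all equations but the last define a smooth curve, on which the last vanishes to order equal to the length. Let $t'$ be a coordinate that is a local parameter on the curve of $P'$. Subtract $t'$ from the last equation of $P$, and append all equations of $P'$. The result is affine in $(x,x')$ and in $(w,w')$ separately. Its local algebra is
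$$\mathbb C\{t,t'\}\big/\big(u(t)t^\mu-t',\ (t')^{\mu'}\big)\cong\mathbb C[t]/(t^{\mu\mu'}),$$
where $u$ is a unit. Thus types add and lengths multiply.

(iii) *One parameter.* The equations $w_1=x$, $w_{j+1}=xw_j$ for $j<n$, and $xw_n=0$ form a chain of type $(1,n)$ and length $n+1$. If $m\le\ell-1$, join $m$ such chains whose lengths sum to $k$ and are each at least $\lfloor k/m\rfloor$. Otherwise, exchange the two groups of variables. This proves the lower bound. The construction is modeled on the extremal examples for the effective Nullstellensatz [8].

(iv) *Two parameters.* We use the Hilbert–Burch construction [3, Section 20.4] in explicit form. Let $N=\binom{\ell+1}2$, and let $\mathcal J$ be the kernel of
$$\mathbb C[x,y]\to\mathbb C[t]/(t^N),\qquad x\mapsto t,\quad y\mapsto\mathrm e^t-1.$$
The $N$ functions $t^i\mathrm e^{jt}$ with $i+j<\ell$ are a fundamental system of a constant-coefficient differential equation of order $N$. No nonzero combination of them is $O(t^N)$. The map is therefore bijective on the polynomials of degree less than $\ell$.

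It follows that there are unique $f_0,\dots,f_\ell\in\mathcal J$ with $\deg(f_i-x^{\ell-i}y^i)<\ell$. They span the elements of $\mathcal J$ of degree at most $\ell$. They also generate $\mathcal J$, because they reduce every polynomial to one of degree less than $\ell$.

For $i=1,\dots,\ell$, the polynomial $yf_{i-1}-xf_i\in\mathcal J$ has degree at most $\ell$, so it is a constant combination of the $f_j$. These relations read $f^T\mathcal A(x,y)=0$ for an $(\ell+1)\times\ell$ linear pencil. Its linear part is bidiagonal with entries $y$ and $-x$.

The signed maximal minors of $\mathcal A$ have leading forms $\pm x^{\ell-i}y^i$. They therefore have no common factor, and their vector spans the left kernel of $\mathcal A$ over $\mathbb C(x,y)$. So $f$ is a polynomial multiple of this vector, and comparing degrees shows that the multiple is constant. Hence $\mathcal O/\mathcal I\cong\mathbb C[t]/(t^N)$.

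In particular, $\mathcal I\not\subseteq\mathfrak m^2$, so $g=1$. Taking the eigenvector as the first basis vector gives a chain of type $(2,\ell-1)$ and length $N$.

Steps (iii) and (iv) attain $\binom km$ for $m\le2$. Exchanging the variables attains it for $\ell\le3$. ∎

**Example 4.** A two-parameter pencil with $11\times10$ coefficient matrices can have an isolated eigenvalue that moves like $\epsilon^{1/55}$, and no isolated eigenvalue of such a pencil has a larger order. For every fixed $m$, the largest order grows like $\ell^m$.

## 6 Conclusion and future work

We extended the eigenvalue condition number of the rMEP from simple eigenvalues to all finite isolated eigenvalues of linear and polynomial problems. One local characteristic polynomial yields both the order and the constant. The index and the two multiplicities bound the order sharply, and the identity $a=\binom{g+m-1}m$ characterizes the eigenvalues that move in proportion to the perturbation.

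Several questions remain. We have not determined $\nu_{\max}(m,\ell)$ exactly when $m\ge3$ and $\ell\ge4$. The expressions for $\kappa$ involve a nonconvex optimization, for which we give no efficient algorithm. Real or structured perturbations and non-isolated eigenvalues require a separate analysis.

## Appendix A On the persistence of multiplicities

The proof of Lemma 3 uses two standard results.

- **Resolutions** [3, Section A2.6, Theorem A2.10]. Let $\mathcal T$ be an $(n+m-1)\times n$ matrix over a Noetherian ring $\mathcal R$. If its ideal $\mathcal J$ of maximal minors has grade at least $m$, then $\mathcal R/\mathcal J$ and $\operatorname{Sym}^i(\operatorname{coker}\mathcal T^T)$, for $1\le i\le m$, have free resolutions of length $m$.
- **Finite maps** [5, Chapters 2 and 3]. The direct image of a coherent analytic sheaf under a finite holomorphic map is coherent. Its stalk at a point is the direct sum of the stalks over that point.

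*Proof of Lemma 3.* Take $\mathcal R=\mathbb C\{\delta,w\}$, a regular local ring of dimension $m+p$. The eigenvalue is isolated, so $\mathcal R/(\mathcal J+(w))$ has finite length. Hence $\dim\mathcal R/\mathcal J\le p$, and $\mathcal J$ has grade at least $m$.

Let $\mathcal N$ be either $\mathcal R/\mathcal J$ or $\operatorname{Sym}^m(\operatorname{coker}\mathcal T^T)$. Both are supported on the zero set of $\mathcal J$. By the first result and the Auslander–Buchsbaum formula, $\mathcal N$ has depth at least $p$. It is therefore Cohen–Macaulay of dimension $p$, and its system of parameters $w_1,\dots,w_p$ is a regular sequence. By the Weierstrass preparation theorem, $\mathcal N$ is finitely generated over $\mathbb C\{w\}$. It is thus free over that ring, and polynomial representatives of a basis of $\mathcal N/(w)\mathcal N$ form a basis.

Choose $U$ so that $0$ is the only eigenvalue of $\mathcal T(\cdot,0)$ in $\overline U$. For small $W$, no eigenvalue lies on $\partial U$, so the zero set of $\mathcal J$ in $U\times W$ maps finitely to $W$. By the second result, the direct image of the sheaf defined by $\mathcal N$ is coherent. It is free at $0$, and hence free on a smaller $W$ with the same basis.

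Taking the fiber at $w$ proves (i) for the first choice of $\mathcal N$. For the second choice, it proves (ii) with $\dim\mathcal Q_0$ basis elements.

It remains to show that $\dim\mathcal Q_0=a$. Apply what we have proved to the family $\mathcal T(\delta,0)+F$, and choose a small $F$ as in Lemma 2(ii). There are then $a$ simple eigenvalues in $U$, each with a one-dimensional local module. Hence $\dim\mathcal Q_0=\dim\mathcal Q_F=a$. ∎
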